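# A critical covariance for the validity of the game dynamical equations with spontaneous strategy changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helbing proposed that the covariances of a stochastic population game show when its deterministic description can be trusted. We prove this and determine the critical size of the covariances. The transition rates must be bounded and sufficiently regular, and the noise must be non-degenerate, as it is for positive rates of spontaneous strategy change.

Consider a bounded number of subpopulations of large size $N$. As long as the variances of the strategy proportions stay below $cN^{-2/3}$, the exact mean follows the game dynamical equations. The time interval may be infinite, and no stability of the dynamics is assumed. For arbitrarily many locally interacting subpopulations on $\mathbb Z^d$, the same holds if the largest eigenvalue of the covariance matrix stays below $cN^{-(d+2)/(d+3)}$.

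The exponent $2/3$ is optimal. We construct a fixed game which, from suitable $N$-dependent initial configurations, has variances $O(N^{-2/3})$ forever, while the game dynamical equations become wrong by an amount of order one. We also find a gap for fixed games with analytic drift. Stationary fluctuations of root mean square size below $cN^{-1/3}$ are asymptotically Gaussian on the scale $N^{-1/2}$, and the size $N^{-1/3}$ occurs.

**Keywords:** evolutionary game theory, master equation, covariance equations, reliability of rate equations, Ginzburg criterion, critical fluctuations, stabilization by noise

## 1 Introduction

This paper asks when a large but finite population follows the *game dynamical equations*. Helbing (1996) obtained these equations as approximate mean value equations of a stochastic model of imitation and spontaneous strategy changes. He argued that the *covariances* decide for how long they are reliable, and that there is a critical value beyond which the description breaks down. He illustrated thresholds for the relative covariances (0.04 and 0.12) by computations for a game with two strategies. In equilibrium physics the corresponding principle is the criterion of Ginzburg (1960).

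The existing rigorous results are mainly of three kinds:

- On a *fixed time interval* the process converges to the deterministic solution, with Gaussian fluctuations (Kurtz, 1970, 1971; for games, Benaïm and Weibull, 2003). Armbruster (2016) proves the convergence by treating the variance as an error term in the mean value equation. The constants grow exponentially in time, so these arguments reach times of order $\log N$.
- For *long times* one assumes a stable deterministic dynamics, usually an exponentially stable equilibrium (cf. e.g. Ying, 2015; Gast and Van Houdt, 2017; Prodhomme, 2020). Berglund and Gentz (2006) confine diffusions to covariance ellipsoids around stable slow manifolds and treat particular bifurcations.
- For systems with a *Gibbs structure*, Biskup and Chayes (2003) deduce mean-field behavior from small fluctuations in equilibrium. Delgadino et al. (2021) relate phase transitions, logarithmic Sobolev inequalities and the long-time validity of the mean-field limit.

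Helbing's proposal is not covered by these results. It refers only to the size of the fluctuations, which can be observed without knowing the payoffs. Moreover, a game need not have a potential, and its dynamics may oscillate, be chaotic or pass through bifurcations.

Under the regularity and non-degeneracy assumptions of Section 2 we will show the following.

- **Small covariances imply validity** (Section 3). With a bounded number of subpopulations, variances below $cN^{-2/3}$ guarantee the game dynamical equations on any time interval. Stability is a conclusion of this theorem. On $\mathbb Z^d$ we obtain the sufficient threshold $cN^{-(d+2)/(d+3)}$ for the norm of the covariance matrix, uniformly in the number of subpopulations.
- **The criterion can be checked by computation** (Section 4). On finite time intervals the solution of the approximate covariance equations may replace the exact covariances, at the price of a logarithm. A corrected mean value equation then gains one order of accuracy.
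- **There is a gap in the stationary fluctuations** (Section 5). For a fixed game with analytic drift, mean square scaling $N^{-\alpha}$ with a non-vanishing limit is impossible for $1/3<\alpha<1/2$.
- **The exponents $2/3$ and $1/3$ are attained** (Section 6), by a game in Helbing's original class. Hence no threshold independent of $N$ can guarantee validity for all games and initial configurations.

The scale $N^{-1/3}$ is familiar as the width of the noisy window at a saddle-node point (cf. Berglund and Gentz, 2006). What is new, to our knowledge, is that it gives a threshold for all games in this class and all times. Our example uses the stabilization by noise of planar quadratic vector fields, established by Gawędzki et al. (2011), Birrell et al. (2012) and Athreya et al. (2012). We realize this mechanism in a game and prove the required estimates for the finite population, uniformly in $N$ and in time.

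## 2 The stochastic behavioral model

### 2.1 Specification of the transition rates

There are $A$ subpopulations $a$, each with $N$ individuals and $S\ge2$ strategies. Let $X_i^a(t)=n_i^a(t)/N$ be the proportion of subpopulation $a$ using strategy $i$. The vector $X$ lies in a product $\Delta$ of simplices. All matrices act on the tangent space $\mathcal T=\{u:\sum_iu_i^a=0\text{ for all }a\}$. We write $|u^a|$ for the Euclidean norm of a block, and
$$\|u\|_1=\sum_a|u^a|,\qquad \|u\|^2=\sum_a|u^a|^2,\qquad\|u\|_\infty=\max_a|u^a|.$$
For matrices, $\|\cdot\|$ is the Euclidean operator norm. Expectations are denoted by $\langle\cdot\rangle$.

A change from $i$ to $j$ in subpopulation $a$ moves $X$ by $e^a_{ij}/N$, where $e^a_{ij}=e^a_j-e^a_i$. It occurs at rate $Nq^a_{ij}(t,X)$, with $q^a_{ij}=0$ if $X_i^a=0$. Thus the master equation has the generator
$$\mathcal Lf(x)=\sum_{a,i,j}Nq^a_{ij}(t,x)\big[f(x+e^a_{ij}/N)-f(x)\big].$$
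Helbing's model of spontaneous changes and proportional imitation is
$$q^a_{ij}=x_i^a\Big[w_a(j|i)+\nu_ax_j^a\max\big(E_a(j,x)-E_a(i,x),0\big)\Big],\qquad E_a(i,x)=\sum_{b,j}A_{ab}(i,j)x_j^b.\tag{1}$$
The *drift* and the *diffusion matrix* are
$$F=\sum_{a,i,j}q^a_{ij}e^a_{ij},\qquad D=\sum_{a,i,j}q^a_{ij}\,e^a_{ij}(e^a_{ij})^{\top}.$$

We allow general rates. They may depend on $t$ and on $N$, provided that the following holds for some $L\ge1$ and some integer $d\ge0$.

- **(A1)** $S\le L$. Each subpopulation is located at a point of $\mathbb Z^d$, with at most $L$ at any point. The rates $q^a$ depend only on subpopulations within distance $1$ of $a$, in the maximum norm.
- **(A2)** The rates are continuous, bounded by $L$ and $L$-Lipschitz in $x$. The drift extends, with the same local dependence, to the points of $\Delta+\mathcal T$ within $\|\cdot\|_\infty$-distance $1/L$ of $\Delta$. There the $x$-derivatives of each $F^a$ up to order three are continuous in $(t,x)$ and bounded by $L$.
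- **(A3)** $D(t,x)\ge\mathbf 1/L$ on $\mathcal T$.

The case $d=0$ means at most $L$ subpopulations with arbitrary interactions. The rates (1) are not differentiable, but their drift is a polynomial, so they are admitted by (A2). They satisfy (A3) if all $w_a(j|i)\ge1/L$, because $\sum_j(u^a_j-u^a_i)^2\ge|u^a|^2$ for $u\in\mathcal T$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and $d$.

### 2.2 Mean value and covariance equations

Let $m(t)=\langle X(t)\rangle$ be the exact mean and $\sigma(t)$ the exact covariance matrix of $X(t)$. The *game dynamical equations* are
$$\dot P=F(t,P),\qquad P(0)=m(0).\tag{2}$$
For the rates (1) they are the replicator equations with mutation. The *approximate covariance equations* are
$$\dot\Sigma=F'(t,P)\Sigma+\Sigma F'(t,P)^\top+D(t,P),\qquad\Sigma(0)=0.\tag{3}$$
For a given initial configuration they predict $\sigma\approx\Sigma/N$.

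## 3 The critical covariance

For $0<T\le\infty$ we define the *susceptibility* $\chi$ and the *Ginzburg number* $G$ by
$$\chi=1+N\sup_{t\le T}\|\sigma(t)\|,\qquad G=\sqrt{\chi^{d+3}/N}.$$
Thus $G$ is small when $N$ is large and $\|\sigma\|$ is small compared with $N^{-(d+2)/(d+3)}$.

**Theorem 1.** *Assume (A1)–(A3) and $G\le c$. Then the following holds for all finite $t\le T$.*

*(a) $\ \|m(t)-P(t)\|_\infty\le CG\sqrt{\chi/N}\ $ and $\ \|\Sigma(t)\|\le C\chi$.*

*(b) Let $X(0)$ be deterministic, let $t\ge1$, and let $0\ne u\in\mathcal T$ be supported in a cube of diameter at most $\chi$. Then $\Xi=u\cdot(X(t)-P(t))/\sqrt{u^\top\Sigma(t)u/N}$ satisfies*
$$\big|\langle e^{\mathrm i\theta\Xi}\rangle-e^{-\theta^2/2}\big|\le CG(|\theta|+|\theta|^3)\qquad(\theta\in\mathbb R).$$

*(c) Let $\tilde P$ be a $C^1$ path in $\Delta$ with $\tilde P(0)=P(0)$ and $\|\dot{\tilde P}-F(t,\tilde P)\|_\infty\le\delta\le c\chi^{-d-2}$. Then $\|\tilde P(t)-P(t)\|_\infty\le C\chi^{1+d/2}\delta$.*

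By (a), the error of the game dynamical equations is smaller than the fluctuation scale $\sqrt{\chi/N}$ by a factor of order $G$. By (c), no sufficiently small change of the payoffs can cause a sudden change of the prediction. The constants do not depend on $T$ or on $A$.

The idea is to linearize along the exact mean. If the linearized equations amplified the noise too strongly, this would show in $\sigma$ before the nonlinear terms could compensate for it.

### 3.1 The linearized equations

For a continuous path $z(t)$ in $\Delta$, let $J(t)=F'(t,z(t))$. Let $\Phi(t,s)$ be the propagator of $\dot y=Jy$, and put
$$\Gamma(t)=\Gamma_z(t)=\int_0^t\Phi(t,s)\Phi(t,s)^\top ds,\qquad\text{so that}\qquad\dot\Gamma=J\Gamma+\Gamma J^\top+\mathbf 1 .$$
By (A2) and (A3), $c\Gamma_P\le\Sigma\le C\Gamma_P$.

Given $t$ and $u$, we write $p(s)=\Phi(t,s)^\top u$. Since $\|J\|\le C$, the norm of $p$ changes by a bounded factor in unit time. Hence
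$$u^\top\Gamma(t)u=\int_0^t\|p\|^2ds,\qquad\sup_{s\le t}\|p(s)\|^2\le C\,u^\top\Gamma(t)u\quad\text{if }t\ge1.\tag{4}$$

The next lemma combines a quantitative form of the argument of Datko (1972) with the exponential weights of Combes and Thomas (1973).

**Lemma 1.** *Suppose $\|\Gamma(t)\|\le K$ for $t\le T$, where $K\ge1$. Then, for $t\le T$:*

*(i) If $\tilde J$ is continuous and $\|\tilde J-J\|\le1/(4K)$, the matrix $\tilde\Gamma$ formed with $\tilde J$ satisfies $\tilde\Gamma\le2\Gamma$.*

*(ii) If $u$ is supported in a cube of diameter at most $K$, then*
$$\int_0^t\|p\|_1ds\le CK^{(1+d)/2}\sqrt{u^\top\Gamma(t)u}.$$

*(iii) Some unit vector $u$ supported in such a cube has $u^\top\Gamma(t)u\ge c\|\Gamma(t)\|$.*

*(iv) $\|\Phi(t,0)\|^2\le CKe^{-t/K}$.*

*Proof.* (i) We have $\dot\Gamma-\tilde J\Gamma-\Gamma\tilde J^\top\ge\frac12\mathbf 1$. Variation of constants gives $\Gamma\ge\frac12\tilde\Gamma$.

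(ii) Let $\mathcal B$ be the cube. Let $W$ multiply block $a$ by $e^{\mu\,\mathrm{dist}(a,\mathcal B)}$, where $\mu=c/K$. By (A1), $\tilde J=W^{-1}JW$ satisfies $\|\tilde J-J\|\le C\mu\le1/(4K)$. Since $Wu=u$, we have $\tilde\Phi(t,s)^\top u=Wp(s)$.

Put $g(s)=\int_0^s\|Wp\|^2$. By (i),
$$g(s)=(Wp(s))^\top\tilde\Gamma(s)\,Wp(s)\le2Kg'(s),\qquad g(t)\le2u^\top\Gamma(t)u.\tag{5}$$
Therefore
$$\int_0^t\|Wp\|=\int_0^t\sqrt{g'}\le\sqrt{2K}\int_0^t\frac{g'}{\sqrt g}=2\sqrt{2Kg(t)}.$$
The Cauchy–Schwarz inequality gives $\|p\|_1\le CK^{d/2}\|Wp\|$, which proves (ii).

(iii) Partition $\mathbb Z^d$ into cubes of $\lceil K\rceil^d$ points. Let $u,u'$ be supported in two such cubes $\mathcal B,\mathcal B'$, with weights $W,W'$ and adjoint solutions $p,p'$. Then
$$|p\cdot p'|\le e^{-\mu\,\mathrm{dist}(\mathcal B,\mathcal B')}\|Wp\|\,\|W'p'\|.$$
Integrating and using (5), we get
$$|u^\top\Gamma u'|\le2e^{-\mu\,\mathrm{dist}(\mathcal B,\mathcal B')}\sqrt{u^\top\Gamma u}\,\sqrt{u'^\top\Gamma u'}.$$
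The sum of the exponential factors over $\mathcal B'$ is at most $C$. So every $v\in\mathcal T$, with restrictions $v_{\mathcal B}$, satisfies $v^\top\Gamma v\le C\sum_{\mathcal B}v_{\mathcal B}^\top\Gamma v_{\mathcal B}$. This implies (iii).

(iv) Without weights, (5) reads $g\le Kg'$. For $t\ge1$ it gives
$$\|p(0)\|^2\le Cg(1)\le Ce^{-(t-1)/K}g(t)\le CKe^{-t/K}\|u\|^2.$$
For $t\le1$ the claim follows from $\|J\|\le C$. ∎

We record two consequences. Put $\Theta=CK^{1+d/2}$. Applying (ii) to vectors supported on one subpopulation gives
$$\Big\|\int_0^t\Phi(t,s)f(s)\,ds\Big\|_\infty\le\Theta\sup_{s<t}\|f(s)\|_\infty.\tag{6}$$
For random $f$ and $k\ge1$, Minkowski's inequality gives the same bound in the norm $\max_a\langle|f^a|^k\rangle^{1/k}$.

Next let $\dot y=Jy+f$ with $y(0)=0$, and let $\delta>0$, $\delta'\ge0$. Then
$$\|f\|_\infty\le\delta+C\|y\|_\infty(\|y\|_\infty+\delta'),\quad\Theta^2\delta+\Theta\delta'\le c\quad\Longrightarrow\quad\|y\|_\infty\le2\Theta\delta.\tag{7}$$
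Indeed, at a first time with $\|y\|_\infty=2\Theta\delta$, inequality (6) would give a strictly smaller value.

### 3.2 The fluctuation term

Let $M(t)=X(t)-X(0)-\int_0^tF(s,X)\,ds$. This is a martingale with predictable covariation $N^{-1}\int_0^t D(s,X)\,ds$.

**Lemma 2.** *Let $p:[0,t]\to\mathcal T$ be continuous and deterministic, with $\int_0^t\|p\|^2\le I$ and $\sup\|p\|^2\le I$. Put $\zeta(r)=\sqrt{N/I}\int_0^rp\cdot dM$. Then $\langle\zeta(t)^4\rangle\le C$, and*
$$\Pr\Big(\sup_{r\le t}|\zeta(r)|>C\ell\Big)\le2e^{-\ell^2}\qquad(1\le\ell\le\sqrt N).$$

*Proof.* The jumps of $\zeta$ have size at most $\sqrt{2/N}$, and $e^x-1-x\le Cx^2$ for $|x|\le\sqrt2$. So for $|\theta|\le\sqrt N$ the process
$$\exp\Big(\theta\zeta(r)-C\theta^2I^{-1}\int_0^r\|p\|^2\Big)$$
is a supermartingale. Take $\theta=\pm1$ for the moment bound. Take $\theta=\pm\ell$ and use the maximal inequality for the tail bound. ∎

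**Lemma 3.** *Let $P$ be any solution of $\dot P=F(t,P)$ in $\Delta$, let $\Sigma$ solve (3) along it, and put $\xi=X-P$. Suppose that $\|\Gamma_P\|\le K$ and $\max_a\langle|\xi^a|^2\rangle\le C\chi/N$ on $[0,t]$, where $t,K,\chi\ge1$. For $u\neq0$ supported in a cube of diameter at most $K$, put*
$$\varsigma^2=u^\top\Sigma(t)u/N,\qquad\Xi=u\cdot\big(\xi(t)-\Phi(t,0)\xi(0)\big)/\varsigma.$$
*Then*
$$\big|\langle e^{\mathrm i\theta\Xi}\rangle-e^{-\theta^2/2}\big|\le CK^{(1+d)/2}\chi N^{-1/2}(|\theta|+|\theta|^3).$$

*Proof.* Let $I=u^\top\Gamma_P(t)u$, so that $\varsigma^2$ is comparable to $I/N$. Variation of constants gives
$$\varsigma\,\Xi=\int_0^tp\cdot dM+\int_0^tp\cdot R\,ds,\qquad R=F(X)-F(P)-F'(P)\xi.$$
Taylor's formula gives $\langle|R^a|\rangle\le C\chi/N$. By Lemma 1(ii), the second integral contributes at most $CK^{(1+d)/2}\chi N^{-1/2}$ to $\Xi$ in absolute mean.

For the first integral let $\varphi(r)=\langle\exp(\mathrm i\theta\varsigma^{-1}\int_0^rp\cdot dM)\rangle$. The possible jumps $\delta^a_{ij}=p\cdot e^a_{ij}/(N\varsigma)$ are $O(N^{-1/2})$ by (4), and $\sum N(\delta^a_{ij})^2\le C\|p\|^2/I$. Differentiating $\varphi$ inserts the factor
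$$\sum_{a,i,j}Nq^a_{ij}(r,X)\big(e^{\mathrm i\theta\delta^a_{ij}}-1-\mathrm i\theta\delta^a_{ij}\big)$$
into the expectation. We expand the exponential and replace $q(r,X)$ by $q(r,P)$, using the Lipschitz bound. This gives
$$\varphi'=-\frac{\theta^2}2\,\frac{p^\top D(r,P)p}{N\varsigma^2}\,\varphi+O\Big(\frac{\|p\|^2}I\big(\theta^2\sqrt{\chi/N}+|\theta|^3N^{-1/2}\big)\Big).$$
Both $p^\top Dp/(N\varsigma^2)$ and $\|p\|^2/I$ are non-negative and have integral $1$ over $[0,t]$. Solving this linear equation proves the lemma. ∎

### 3.3 Small covariances enforce stability

**Lemma 4.** *If $G\le c$, then $\|\Gamma_m(t)\|\le C\chi$ for all $t\le T$, for any initial distribution.*

*Proof.* Let $Y=X-m$ and $J=F'(t,m)$. Since $\dot m=\langle F(t,X)\rangle$, Taylor's formula gives
$$\|\dot m-F(t,m)\|_\infty\le C\chi/N,\qquad dY=(JY+R)\,dt+dM,\qquad\langle|R^a|\rangle\le C\chi/N.\tag{8}$$

Let $B$ be a large constant. Suppose that $\|\Gamma_m\|$ reaches $K=B\chi$ for the first time at some $t\le T$. Then $t\ge1$, because $\|\Gamma_m\|\le C$ on $[0,1]$. Lemma 1 applies on $[0,t]$. Choose $u$ as in its part (iii), so that
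$$I:=u^\top\Gamma_m(t)u\ge cK.$$

Put $Z=\int_0^tp\cdot dM$. By (A3), $\langle Z^2\rangle\ge I/(LN)$. By (4) and Lemma 2, $\langle Z^4\rangle\le C(I/N)^2$. Hölder's inequality $\langle Z^2\rangle^3\le\langle|Z|\rangle^2\langle Z^4\rangle$ now yields
$$\langle|Z|\rangle\ge c\sqrt{I/N}.$$

On the other hand,
$$Z':=p(0)\cdot Y(0)+Z=u\cdot Y(t)-\int_0^tp\cdot R\,ds.$$
The conditional mean of $Z'$ given $X(0)$ is $p(0)\cdot Y(0)$. Hence $\langle|Z|\rangle\le2\langle|Z'|\rangle$. By (8) and Lemma 1(ii),
$$c\sqrt{I/N}\le\sqrt{\chi/N}+CK^{(1+d)/2}\sqrt I\,\frac\chi N=\sqrt{\chi/N}+CB^{(1+d)/2}G\sqrt{I/N}.$$
The constants here do not depend on $B$. If $B^{(1+d)/2}G$ is small, the last term can be absorbed on the left. We obtain $I\le C\chi$, and thus $B\le C$. Choosing first $B$ large and then $G$ small gives a contradiction. ∎

*Proof of Theorem 1.* By Lemma 4, Lemma 1 applies along $m$ with $K=C\chi$. By (8), $y=P-m$ satisfies the hypothesis of (7) with $\delta=C\chi/N$ and $\delta'=0$, since $\Theta^2\delta\le CG^2$. Therefore
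$$\|P-m\|_\infty\le C\chi^{2+d/2}/N=CG\sqrt{\chi/N}.$$
This is at most $CG^2/\chi$, so $\|F'(t,P)-F'(t,m)\|\le1/(4K)$. Lemma 1(i) gives $\|\Gamma_P\|\le2K$, and (a) follows. Part (b) is Lemma 3. Part (c) is (7), applied along $P$ to $y=\tilde P-P$. ∎

## 4 Approximate covariances and corrected mean value equations

Theorem 1 uses the exact covariances. If the game is known, one can solve (2) and (3) instead. One can then also solve the *corrected mean value equations*
$$\dot P^{\rm c}=F(t,P^{\rm c})+\frac1{2N}F''(t,P^{\rm c}):\Sigma(t),\qquad P^{\rm c}(0)=P(0),\tag{9}$$
where the colon contracts the second derivatives with $\Sigma$. These are Helbing's corrected equations, with the covariances taken from (3). We do not use his corrected covariance equations, since they contain $D''$, which need not exist for the rates (1).

The following bound is conditional on a computed covariance. In this respect it resembles the stability theorem of Reif et al. (1999) for the extended Kalman filter.

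**Theorem 2.** *Assume (A1)–(A3), and let $X(0)$ be deterministic and $T<\infty$. Put*
$$\hat\chi=1+\sup_{t\le T}\|\Sigma(t)\|,\qquad\hat G=\sqrt{\hat\chi^{d+3}/N},\qquad\ell^2=4\log\big(NA(T+2)\big).$$
*If $\ell\hat G\le c$, then with probability at least $1-CN^{-4}$,*
$$\sup_{t\le T}\|X(t)-P(t)\|_\infty\le C\ell\sqrt{\hat\chi/N}.$$
*Moreover, (9) has a solution on $[0,T]$, and on this interval*
$$\|m-P\|_\infty\le C\hat G\sqrt{\frac{\hat\chi}N},\qquad\|m-P^{\rm c}\|_\infty\le C\hat G^2\sqrt{\frac{\hat\chi}N},\qquad\Big|\sigma^{ab}_{ij}-\frac{\Sigma^{ab}_{ij}}N\Big|\le C\hat G\,\frac{\hat\chi}N.$$

*Proof.* Lemma 1 applies along $P$ with $K=L\hat\chi$. Write
$$\xi=X-P=Z+\int_0^t\Phi(t,s)R\,ds,\qquad Z(t)=\int_0^t\Phi(t,s)\,dM(s).$$
Here $|R^a|\le C\sum_b|\xi^b|^2$, where $b$ runs over the subpopulations within distance $1$ of $a$.

*Paths.* For each integer $n\le T$, apply Lemma 2 to the coordinates of $Z(n)$, with $I=CK$. Apply it also to the coordinates of $M-M(n)$ on $[n,n+1]\cap[0,T]$. This is allowed because $\ell\hat G\le c$ implies $\ell\le\sqrt N$. We have $dZ=JZ\,dt+dM$. A union bound and Gronwall's inequality on each unit interval show that, with probability at least $1-CN^{-4}$,
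$$\sup_{t\le T}\|Z\|_\infty\le z_0:=C\ell\sqrt{K/N}.$$
On this event (6) gives
$$\|\xi(t)\|_\infty\le z_0+C\Theta\sup_{s<t}\|\xi(s)\|_\infty^2.$$
Since $\Theta z_0\le C\ell\hat G$ is small, there is no first time at which $\|\xi\|_\infty\ge2z_0$. This proves the first claim.

*Moments.* Let $\mu_4=\sup_{t,a}\langle|\xi^a(t)|^4\rangle^{1/4}$. Use Lemma 2 and (6) with $k=4$, splitting the expectation according to the event above. We get
$$\mu_4\le C\sqrt{K/N}+C\Theta(z_0\mu_4+1/N),$$
and hence $\mu_4\le C\sqrt{K/N}$. Now (6) with $k=2$ gives
$$\langle|\xi^a-Z^a|^2\rangle^{1/2}\le C\Theta K/N\le C\hat G\sqrt{K/N}.\tag{10}$$
As $\langle Z\rangle=0$, this bounds $m-P$.

The covariance of $Z$ is $N^{-1}\int_0^t\Phi\langle D(s,X)\rangle\Phi^\top ds$. The matrix $D$ is block diagonal with Lipschitz blocks, so $\|\langle D(s,X)\rangle-D(s,P)\|\le C\mu_4$. Thus the covariance of $Z$ differs from $\Sigma/N$ by at most $C(K/N)^{3/2}$. Together with (10) this bounds the entries of $\sigma-\Sigma/N$.

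*Correction.* Expanding $\langle F(t,X)\rangle$ to second order around $m$ and using these bounds, we obtain
$$\dot m=F(t,m)+\frac1{2N}F''(t,m):\Sigma+O(\hat GK/N).$$
Hence $y=P^{\rm c}-m$ satisfies the hypothesis of (7) along $P$, with $\delta=C\hat GK/N$ and $\delta'=C\Theta K/N$. It follows that $\|y\|_\infty\le C\hat G^2\sqrt{K/N}$. In particular $P^{\rm c}$ stays in the domain of $F$. ∎

## 5 A gap in the stationary fluctuations

At critical points of Curie–Weiss models one finds fluctuations of size $N^{-1/4},N^{-1/6},\dots$ (Ellis and Newman, 1978). That analysis uses an explicit stationary distribution, which games generally lack. Theorem 1 nevertheless restricts the possible exponents.

**Theorem 3.** *Assume (A1)–(A3), let the rates be independent of time, and let $X$ have a stationary distribution.*

*(a) If $G\le c$, there is a zero $P^*\in\Delta$ of $F$ with $\|m-P^*\|_\infty\le CG\sqrt{\chi/N}$. All eigenvalues of $F'(P^*)$ have real part at most $-c/\chi$.*

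*(b) Let $d=0$, let the game be independent of $N$, and let $F$ be real analytic near $\Delta$, as it is for (1). Consider any sequence $N\to\infty$ with $\|\sigma\|\le cN^{-2/3}$. Along a subsequence, $\sqrt N(X-P^*)$ converges to a non-degenerate centered normal law on $\mathcal T$, for some linearly stable zero $P^*$.*

*(c) In the setting of (b), suppose that $N^\alpha(X-m)$ is bounded in mean square and does not tend to zero in probability. Then $\alpha\le1/3$ or $\alpha=1/2$.*

*Proof.* (a) Apply Theorem 1 with $T=\infty$. The solution $P(t)$ stays within $CG\sqrt{\chi/N}$ of the constant $m$. Its velocity solves the linearized equation along $P$, so it decays exponentially by Lemma 1(iv). Hence $P(t)$ converges to a zero $P^*$. Comparing $F'(P^*)$ with $F'(m)$ by Lemma 1(i) gives $\|\Gamma_{P^*}\|\le C\chi$. Lemma 1(iv) then bounds the eigenvalues.

(b) A compact semianalytic set has finitely many connected components, so $F$ has finitely many isolated zeros in $\Delta$. We may therefore assume that the point $P^*$ from (a) does not depend on $N$.

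Apply Lemma 3 to $P\equiv P^*$. Now $K$ can be chosen independent of $N$, while $\chi=O(N^{1/3})$. As $t\to\infty$, the term $\Phi(t,0)\xi(0)$ vanishes and $\Sigma(t)$ tends to a positive definite matrix $\Sigma^*$. So the characteristic function of each projection $\sqrt N\,u\cdot(X-P^*)$ differs pointwise by $O(N^{-1/6})$ from that of the centered normal law with variance $u^\top\Sigma^*u$. This proves (b).

(c) Let $\alpha>1/3$. Choose a subsequence along which $N^\alpha(X-m)$ stays away from zero in probability, and a further one as in (b). Let $X'$ be an independent copy of $X$. Then $\sqrt N(X-X')$ has a non-degenerate limit, which excludes $\alpha>1/2$.

If $\alpha<1/2$, then $N^\alpha(X-X')\to0$ in probability. Being bounded in mean square, it also tends to zero in absolute mean. By Jensen's inequality so does $N^\alpha(X-m)$, a contradiction. ∎

## 6 A game that attains the critical covariance

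Let $P^0$ be the state in which all proportions equal $1/2$. In this section constants may depend on the game, but never on $N$ or $t$.

**Theorem 4.** *There is a game of the form (1), with three subpopulations, two strategies and positive spontaneous rates, which is independent of $t$ and $N$ and has the following properties for all large $N$.*

*(a) For a suitable initial configuration, depending on $N$,*
$$\sup_{t\ge0}\big\langle\|X(t)-P^0\|^4\big\rangle\le CN^{-4/3},\qquad\text{but}\qquad\|m(t)-P(t)\|\ge c\quad\text{for all }t\ge CN^{1/3}.$$

*(b) The stationary distribution satisfies the same fourth moment bound, and $cN^{-2/3}\le\|\sigma\|\le CN^{-2/3}$.*

By (a), Theorem 1 fails for $d=0$ if the small constant in $G\le c$ is replaced by a large one. The relative covariances in this example tend to zero uniformly in time, so no fixed threshold for them detects the failure. By (b), the exponent $\alpha=1/3$ occurs in Theorem 3(c).

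### 6.1 Specification of the game

Put $u_a=X_1^a-X_2^a$ and introduce
$$s=\frac{u_1+u_2}2,\qquad y=\frac{u_1-u_2}2,\qquad v=u_3,\qquad\eta=v-s,\qquad x=2v-s.$$
Thus $s=x-2\eta$ and $v=x-\eta$. In (1) we choose $\nu_a=1$ and
$$w_a(1|2)=\frac{\gamma_a+\alpha_a}2,\quad w_a(2|1)=\frac{\gamma_a-\alpha_a}2,\quad E_a(1)=2(\kappa_a\eta-\alpha_a+\gamma_au_a),\quad E_a(2)=0.$$
These successes are linear in $X$, because $X_1^a+X_2^a=1$. From now on a dot denotes the derivative along the drift. We find
$$\dot u_a=\alpha_a-\gamma_au_a+\tfrac12(1-u_a^2)E_a(1)=\kappa_a(1-u_a^2)\eta+\alpha_au_a^2-\gamma_au_a^3.\tag{11}$$

Take $(\kappa_a,\alpha_a,\gamma_a)=(2,1,\gamma)$ for $a=1,2$, and $(1,\frac{1+\varepsilon}2,2\gamma)$ for $a=3$. Here $\gamma\ge2$ will be large and $\varepsilon\in(0,1]$ small. Then
$$\begin{aligned}
\dot x&=(1+\varepsilon)v^2-s^2-y^2+2\eta(s^2+y^2-v^2)-\gamma(4v^3-s^3-3sy^2),\\
\dot y&=y\big[2s-4s\eta-\gamma(3s^2+y^2)\big],\\
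\dot\eta&=-\eta+\tfrac{1+\varepsilon}2v^2-s^2-y^2+\eta(2s^2+2y^2-v^2)-\gamma(2v^3-s^3-3sy^2).
\end{aligned}\tag{12}$$

The variable $\eta$ relaxes quickly. To leading order there remains $\dot x=\varepsilon x^2-y^2$, $\dot y=2xy$, a field of the family studied by Birrell et al. (2012). Its solutions escape along the positive $x$-axis, whereas those starting off the axis turn around and come back. The noise prevents the population from staying on the axis.

### 6.2 Confinement to a neighbourhood of $P^0$

Let $H=\rho^2=x^2+y^2/2+\eta^2$. From (12), with absolute implied constants,
$$\dot H=-2\eta^2+2\varepsilon x^3-\gamma Q+O(|\eta|\rho^2+\rho^4),$$
where
$$\begin{aligned}Q&=20v^4-12v^3s-6vs^3+4s^4+(15s^2-18vs)y^2+y^4\\&=(4v^2-vs-s^2-y^2)^2+v^2(2v-s)^2+s^2(6v^2-8vs+3s^2)+y^2(8v^2-20vs+13s^2).\end{aligned}$$
The last two brackets are positive definite quadratic forms. So $Q$ vanishes only at the origin, and $Q\ge c\rho^4$. We fix $\gamma$ so large that everywhere
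$$\dot H\le2\varepsilon x^3-2\rho^4.\tag{13}$$

Call an ($N$-dependent) set of states *negligible* if the probability that $X(t)$ lies in it is $O(N^{-n})$ for every $n$, uniformly in $t\ge0$.

**Lemma 5.** *Let $g$ be a polynomial and $\kappa>0$, both independent of $N$, with $g(X(0))\le0$. Suppose that $\dot g\le-\kappa g$ on $\{g\ge0\}$, outside a negligible set. Then $\{g>N^{-2/5}\}$ is negligible.*

*Proof.* Let $n\ge3$. Outside the negligible set, Taylor's formula and Young's inequality give
$$\mathcal Lg_+^n\le-n\kappa g_+^n+C_nN^{-1}(g_++N^{-1})^{n-2}\le-\kappa g_+^n+C_nN^{-n/2}.$$
Everywhere $\mathcal Lg_+^n\le C_n$. Thus $\sup_t\langle g_+^n\rangle\le C_nN^{-n/2}$, and Markov's inequality proves the claim. ∎

Put $h=N^{-1/3}$. We start from a configuration with
$$u_1=u_2=u_3\in[h,2h],$$
so that $y=\eta=0$ initially.

First take $g=H-4\varepsilon^2$. Where $g\ge0$, (13) gives $\dot g\le-H^2\le-4\varepsilon^2g$. So $\{\rho>3\varepsilon\}$ is negligible.

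Next, there is $C_0$, independent of $\varepsilon$, with $|\dot\eta+\eta|\le C_0H$ and $|\dot H|\le2\eta^2+C_0\rho^3$. Take $g=\pm\eta-BH$ with $B=4C_0$. Where $g\ge0$ and $\rho\le3\varepsilon$, we have $BH\le|\eta|\le3\varepsilon$. For small $\varepsilon$ it follows that
$$\dot g\le-|\eta|+C_0H+2B\eta^2+BC_0\rho^3\le-|\eta|/2\le-g/2.$$
By Lemma 5, the complement of
$$\Omega=\{\rho\le3\varepsilon,\ |\eta|\le B\rho^2+N^{-2/5}\}$$
is negligible.

The same differential inequalities keep the solution of (2) in $\{\rho\le2\varepsilon,\ |\eta|\le B\rho^2\}$. It also stays in the plane $y=0$. Along it, (12) gives $\dot x=\varepsilon x^2+O(|x|^3)$. So there is $x_0>0$, independent of $N$, such that $\dot x\ge\varepsilon x^2/2$ whenever $0<x\le x_0$. Therefore
$$\text{the solution of (2) has }x\ge x_0\text{ for all }t\ge2/(\varepsilon h).\tag{14}$$

### 6.3 Stabilization by the fluctuations

We use $(x,y/\sqrt2,\eta)$ as Cartesian coordinates. In these, $\lambda\mathbf 1\le D\le\Lambda\mathbf 1$ with $\lambda,\Lambda>0$ independent of $\varepsilon$. Write $x=r\cos\vartheta$ and $y/\sqrt2=r\sin\vartheta$. For $r>0$ define
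$$\psi=1-\cos\vartheta+\Lambda(h/r)^3,\qquad U=\frac{(\rho/h)^\beta}\psi .$$

**Lemma 6.** *One can choose $\beta\ge4$, then $\varepsilon>0$, then $R\ge3$, such that $\mathcal LU\le-chU$ on $\Omega\cap\{r\ge Rh\}$ for all large $N$.*

*Proof.* We abbreviate
$$k=1+\cos\vartheta\in[0,2],\qquad\omega=\frac{\Lambda(h/r)^3}\psi\in(0,1].$$
Then, for $r\ge Rh$,
$$\frac{\sin^2\vartheta}\psi=k(1-\omega),\qquad\frac1{Nr^2\psi}=\frac{r\omega}\Lambda,\qquad\omega(1-\cos\vartheta)\le\Lambda R^{-3}.\tag{15}$$
We expand $\mathcal LU=\dot U+\frac1{2N}D:\nabla^2U+\text{remainder}$ and estimate the three terms. Implied constants are independent of $\varepsilon$, $R$ and $N$. They depend on $\beta$ only where indicated.

*Drift.* Let $\varepsilon$ be small and $N^{-1/15}\le\varepsilon$. On $\Omega\cap\{r\ge h\}$ we then have $|\eta|\le C\varepsilon r$ and $\rho^2\le2r^2$. By (12),
$$\dot x=-y^2+O(\varepsilon r^2),\qquad\dot y=y\big(2x+O(\varepsilon r)\big).$$
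Thus $\dot r=O(\varepsilon r^2)$ and $\dot\vartheta=2r\sin\vartheta\,(1+O(\varepsilon))$. It follows that
$$\dot\psi/\psi=2rk(1-\omega)+O(\varepsilon r).$$
By (13) and $\cos^3\vartheta=(k-1)^3\le3k-1$,
$$\dot\rho/\rho\le\varepsilon x^3/\rho^2\le\varepsilon r\big(3k-\tfrac12\big).$$
So there is a constant $C_1$, independent of $\beta$ and $\varepsilon$, with
$$\frac{\dot U}{rU}\le\beta\varepsilon\big(3k-\tfrac12\big)-2k(1-\omega)+C_1\varepsilon.\tag{16}$$

*Diffusion.* Let $e$ be the angular unit vector. Then
$$\nabla\psi=\frac{\sin\vartheta}r\,e+O\Big(\frac\psi r\Big),\qquad\nabla^2\psi=\frac{\cos\vartheta}{r^2}\,ee^\top+O\Big(\frac{|\sin\vartheta|+\psi}{r^2}\Big).$$
Since $|\sin\vartheta|\le\sqrt{2\psi}$ and $\psi\le2+\Lambda$, the product rule gives
$$\frac{\nabla^2U}U=\frac{2k(1-\omega)-\cos\vartheta}{r^2\psi}\,ee^\top+O_\beta\Big(\frac1{r^2\sqrt\psi}\Big).$$
Now use (15), $\lambda\le e^\top De\le\Lambda$, and $(Nr^3\sqrt\psi)^{-1}\le CR^{-3/2}$. We obtain
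$$\frac{D:\nabla^2U}{2N\,rU}\le k(1-\omega)-\frac\lambda{2\Lambda}\,\omega+C_\beta R^{-3/2}.\tag{17}$$

*Remainder.* Put $l=r\sqrt\psi$. We have $|\nabla^j\psi|\le C\psi l^{-j}$ for $j=1,2,3$, and hence $|\nabla^jU|\le C_\beta Ul^{-j}$. By (15), $l^{-2}\le Nr/\Lambda$, so $l\ge cN^{-1/2}$. Consequently $U$ and $l$ change by bounded factors along a jump of size $O(1/N)$. The remainder is therefore at most
$$C_\beta N^{-2}Ul^{-3}\le C_\beta N^{-1/2}\,rU.\tag{18}$$

We add (16)–(18) and use $k(1-\omega)+\frac\lambda{2\Lambda}\omega\ge\frac\lambda{4\Lambda}k$. This gives
$$\frac{\mathcal LU}{rU}\le\Big(3\beta\varepsilon-\frac\lambda{4\Lambda}\Big)k-\Big(\frac\beta2-C_1\Big)\varepsilon+C_\beta\big(R^{-3/2}+N^{-1/2}\big).$$
Choose $\beta=\max(4,4C_1)$. Then choose $\varepsilon\le\lambda/(12\beta\Lambda)$ small enough for the preceding steps. For large $R$ and $N$ the right-hand side is at most $-\beta\varepsilon/8$. Since $r\ge h$, the lemma follows. ∎

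*Proof of Theorem 4.* Let $\tilde U=\phi(r/h)U$, where $\phi$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then $\tilde U$ is a fixed smooth function of $(x,y,\eta)/h$. We distinguish three regions.

- On $\Omega\cap\{r\ge Rh\}$, Lemma 6 applies to $\tilde U$.
- On $\Omega\cap\{r\le Rh\}$ we have $\rho\le Ch$. The derivatives of $\tilde U$ of order $j\le2$ are $O(h^{-j})$. The quantities $\dot x$, $\dot y$ and $\dot\eta+\eta$ are $O(h^2)$, and $-\eta\,\partial_\eta\tilde U\le0$. Hence $\tilde U\le C$ and $\mathcal L\tilde U\le C(h+N^{-1}h^{-2})\le Ch$.
- On the negligible complement of $\Omega$, both $\tilde U$ and $|\mathcal L\tilde U|$ are bounded by a fixed power of $N$.

Together these give
$$\frac d{dt}\langle\tilde U\rangle\le-ch\langle\tilde U\rangle+Ch.$$
Initially $\tilde U\le C$, so $\sup_t\langle\tilde U\rangle\le C$. On $\Omega$ we have $(\rho/h)^4\le C(1+\tilde U)$. Thus $\sup_t\langle\rho^4\rangle\le Ch^4$. With (14) this proves (a).

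The chain is finite and irreducible, so the moment bound passes to its stationary distribution. Suppose that the stationary covariance satisfied $\|\sigma\|\le cN^{-2/3}$ along a sequence $N\to\infty$, with $c$ as in Theorem 3(b). Then, along a subsequence, $X$ would converge in probability to a linearly stable zero of $F$. By the moment bound this zero would be $P^0$. But $F'(P^0)$ is singular by (12). This contradiction proves (b). ∎

### 6.4 The threshold for the approximate covariances

For $d=0$ the power of $N$ in Theorem 2 is also optimal. Take one subpopulation with $(\kappa_1,\alpha_1,\gamma_1)=(0,1,2)$ in (11), so that $\dot u=u^2-2u^3$. Let $N$ be even and $u(0)=0$. Then $P$ is constant and $\|\Sigma(t)\|\le Ct$.

Let $D\in[\lambda,\Lambda]$ now denote the diffusion coefficient of $u$. Put $z=u/h$ and $f(z)=\arctan\frac{z-1}{8\Lambda}$. For $u\le1/4$,
$$\mathcal Lf\ge\frac h2\big(z^2f'+Df''\big)-\frac CN.$$
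For $|z|\le1/2$ we have $f''\ge c$. For $|z|\ge1/2$, the bound $|f''|\le f'/(8\Lambda)$ shows that the bracket is at least $z^2f'/2\ge c$. Hence $\mathcal Lf\ge ch$ for large $N$.

Since $f$ is bounded, Dynkin's formula bounds the mean hitting time of $\{u\ge1/4\}$ by $C/h$. So for a suitable $T=O(N^{1/3})$, the population reaches $u\ge1/4$ by time $T$ with probability at least $1/2$. Yet (2) predicts no motion, and (3) predicts variances $O(N^{-2/3})$.

## 7 Summary and Outlook

For games with regular rates and non-degenerate noise, the size of the covariances alone can certify the game dynamical equations, over any time interval. With a bounded number of subpopulations, the critical variance of the proportions has the order $N^{-2/3}$. Below a small multiple of it, the dynamics is linearly stable and the deterministic prediction is accurate. At a large multiple of it, the prediction can be wrong by an amount of order one. The same threshold separates normal from anomalous stationary fluctuations in fixed games with analytic drift.

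Three questions remain open here. We do not know whether the exponent $(d+2)/(d+3)$ is optimal for $d\ge1$. Theorem 3(c) uses a mean square bound, and we have not shown that convergence in distribution would suffice. Finally, without spontaneous changes the noise of proportional imitation vanishes at the rest points. Then (A3) fails, and a different criterion may be needed.

## References

Armbruster, B.: 2016, 'A Simple and General Proof for the Convergence of Markov Processes to their Mean-Field Limits', arXiv:1602.05224.

Athreya, A., Kolba, T., and Mattingly, J. C.: 2012, 'Propagating Lyapunov Functions to Prove Noise-Induced Stabilization', *Electronic Journal of Probability* **17**; arXiv:1111.1755.

Benaïm, M. and Weibull, J. W.: 2003, 'Deterministic Approximation of Stochastic Evolution in Games', *Econometrica* **71**, 873–903.

Berglund, N. and Gentz, B.: 2006, *Noise-Induced Phenomena in Slow-Fast Dynamical Systems*, Springer, London.

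Birrell, J., Herzog, D. P., and Wehr, J.: 2012, 'Transition from Ergodic to Explosive Behavior in a Family of Stochastic Differential Equations', *Stochastic Processes and their Applications* **122**; arXiv:1105.2378.

Biskup, M. and Chayes, L.: 2003, 'Rigorous Analysis of Discontinuous Phase Transitions via Mean-Field Bounds', *Communications in Mathematical Physics* **238**, 53–93.

Combes, J. M. and Thomas, L.: 1973, 'Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators', *Communications in Mathematical Physics* **34**, 251–270.

Datko, R.: 1972, 'Uniform Asymptotic Stability of Evolutionary Processes in a Banach Space', *SIAM Journal on Mathematical Analysis* **3**, 428–445.

Delgadino, M. G., Gvalani, R. S., Pavliotis, G. A., and Smith, S. A.: 2021, 'Phase Transitions, Logarithmic Sobolev Inequalities, and Uniform-in-Time Propagation of Chaos for Weakly Interacting Diffusions', arXiv:2112.06304.

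Ellis, R. S. and Newman, C. M.: 1978, 'Limit Theorems for Sums of Dependent Random Variables Occurring in Statistical Mechanics', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **44**, 117–139.

Gast, N. and Van Houdt, B.: 2017, 'A Refined Mean Field Approximation', *Proceedings of the ACM on Measurement and Analysis of Computing Systems* **1**.

Gawędzki, K., Herzog, D. P., and Wehr, J.: 2011, 'Ergodic Properties of a Model for Turbulent Dispersion of Inertial Particles', *Communications in Mathematical Physics* **308**, 49–80.

Ginzburg, V. L.: 1960, 'Some Remarks on Phase Transitions of the Second Kind and the Microscopic Theory of Ferroelectric Materials', *Soviet Physics Solid State* **2**, 1824ff.

Helbing, D.: 1996, 'A Stochastic Behavioral Model and a "Microscopic" Foundation of Evolutionary Game Theory', *Theory and Decision* **40**, 149–179; arXiv:cond-mat/9805340.

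Kurtz, T. G.: 1970, 'Solutions of Ordinary Differential Equations as Limits of Pure Jump Markov Processes', *Journal of Applied Probability* **7**, 49–58.

Kurtz, T. G.: 1971, 'Limit Theorems for Sequences of Jump Markov Processes Approximating Ordinary Differential Processes', *Journal of Applied Probability* **8**, 344–356.

Prodhomme, A.: 2020, 'Strong Gaussian Approximation of Metastable Density-Dependent Markov Chains on Large Time Scales', arXiv:2010.06861.

Reif, K., Günther, S., Yaz, E., and Unbehauen, R.: 1999, 'Stochastic Stability of the Discrete-Time Extended Kalman Filter', *IEEE Transactions on Automatic Control* **44**, 714–728.

Ying, L.: 2015, 'On the Rate of Convergence of Mean-Field Models: Stein's Method Meets the Perturbation Theory', arXiv:1510.00761.
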